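# Explicit second-order optimality conditions for optimal control of semilinear parabolic equations with locally Lipschitz nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a semilinear parabolic equation whose nonlinearity is monotone, locally Lipschitz and directionally differentiable. It need not be piecewise smooth, nor locally convex or concave. We split the adjoint state into a derivative of the state along a vector field and a residual. An exact identity turns the first part into a curvature term containing only first derivatives of the nonlinearity. Under a one-sided pointwise bound on the residual and a Legendre condition on the objective, positivity of an explicit form on the critical cone implies quadratic growth. This contains both sufficient conditions of L. Betz and relaxes their sign condition on the adjoint state. If the bound is two-sided, with pointwise limits, and the control is distributed, then positivity is also necessary for quadratic growth. For a tracking problem on a smooth domain we obtain such a no-gap result without two-norm discrepancy. There the state may cross the singular levels, touch them subject to an integrability condition, or rest at a kink on isolated, strictly complementary Lipschitz plateaus.

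**Key words.** Optimal control of PDEs, non-smooth optimization, no-gap second-order conditions, quadratic growth, two-norm discrepancy

**AMS subject classifications.** 49K20, 35K58, 49J52

## 1. Introduction

We derive second-order optimality conditions for the problem

$$
\left.\begin{aligned}\min_{u\in L^r(0,T;L^2(\Omega))}\quad&J(y,u)\\ \text{s.t.}\quad&\dot y+Ay+f(y)=Bu\ \text{ in }(0,T),\qquad y(0)=0.\end{aligned}\right\}\tag{P}
$$

The objective $J$ is smooth and $A$ has maximal parabolic regularity. The monotone function $f$ is only locally Lipschitz and directionally differentiable; see Assumption 2.1.

Meyer and Susu [16] proved that local minimizers of (P) are strongly stationary if $B$ has dense range. Betz [3, Thms. 4.13 and 4.16] then gave two sets of second-order sufficient conditions. Both require $f$ to be convex or concave near each kink and $C^2$ away from the kinks. They also prescribe the sign of the adjoint state $p$ wherever the state $\bar y$ is close to a kink. As in the earlier work on variational inequalities [4, 13], this sign condition allows one to discard the contribution of the kinks. The resulting conditions are therefore not necessary for quadratic growth.

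No-gap conditions are available for elliptic equations whose nonlinearity has finitely many $C^2$ pieces. Clason, Nhu and Rösch [10, 11] treat quasilinear equations. Nhu [17] and Nhu and Sang [18] treat semilinear ones, assuming $|\{0<|\bar y-z|<\varepsilon\}|\le C\varepsilon$ at each kink $z$. The closest explicit result is [18], where the curvature is a surface integral, provided that $\nabla\bar y\ne0$ on $\{\bar y=z\}$. Such hypotheses are restrictive in the parabolic case. For $f=\max(0,\cdot)$ with Dirichlet conditions, the state lies at the kink on the whole parabolic boundary, and its space-time gradient vanishes on $\{0\}\times\partial\Omega$. We are not aware of a second-order necessary condition for (P).

Our approach is to write
$$p=V\cdot D\bar y+\pi,$$
where $D$ is the spatial or the space-time gradient and $V$ is a vector field. Formally $f''(\bar y)\,V\cdot D\bar y=V\cdot D[f'(\bar y)]$, so an integration by parts removes $f''$. Only the residual $\pi$ then has to satisfy a pointwise condition. We obtain the following results.

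- Theorem 4.5 is an explicit sufficient condition in the full abstract setting of [3]. It assumes a one-sided bound on $\pi$ and a Legendre condition. The choice $V=0$ recovers both theorems of [3].
- Theorems 4.7 and 4.8 show that this condition has no gap if the bound is two-sided, with pointwise limits, and if either $Bu=u$ or $\bar y$ avoids the kinks almost everywhere.
- Theorem 5.3 constructs $V$ for a tracking problem. A sign condition remains only at degenerate critical points of $\bar y$ on singular levels. The no-gap part allows nowhere twice differentiable nonlinearities, as well as isolated, strictly complementary Lipschitz plateaus. Growth holds on an $L^2(Q)$-neighborhood.

Several ingredients are known. The integration by parts is the classical way of composing a distribution with a submersion, and Green's formula is used to compute curvature in [11]. Surface integrals as curvature terms also occur in [8]. Sign conditions relaxed by a multiple of the distance to the obstacle appear in [9], and our fields are divergence-measure fields as in [7]. The contradiction argument for sufficiency follows [3, 5, 13]. Our contribution is the splitting of $p$, together with the identity (3.5), which is exact for finite increments.

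Section 2 collects the assumptions and known results. Section 3 treats difference quotients of the state and proves the identity. Section 4 contains the main theorems, and Section 5 applies them to the heat equation.

**Notation.** Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain and $Q=(0,T)\times\Omega$. As in [3], $W^{1,q}_D(\Omega)$ carries zero boundary values on a part $\Gamma_D\subset\partial\Omega$, and $W^{-1,q}(\Omega)=W^{1,q'}_D(\Omega)^*$. We usually omit $\Omega$ from function spaces. We set $\mathcal U=L^r(0,T;L^2)$ and
$$\mathbb W_0^r=\{y\in W^{1,r}(0,T;W^{-1,q})\cap L^r(0,T;W_D^{1,q}):y(0)=0\}.$$
The space $\mathbb W^{r'}_T$ is defined likewise, with $r',q'$ and zero final value. The norm and inner product of $L^2(Q)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We write $\xi^\pm=\max(\pm\xi,0)$ and use $\infty\cdot0=0$. Statement numbers in [3] refer to the preprint.

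## 2. Standing assumptions and known results

The following hypotheses are those of [3] and hold throughout.

**Assumption 2.1.**

1. The exponents are finite, with $n<q\le 2n/(n-2)$ and $r>2q/(q-n)$.
2. $A$ is a closed, boundedly invertible operator in $X=W^{-1,q}$ with domain $W^{1,q}_D$. It has maximal parabolic $L^r(0,T;X)$-regularity.
3. $f:\mathbb R\to\mathbb R$ is monotone increasing, Lipschitz on bounded sets and directionally differentiable.
4. $B\in\mathcal L(L^2,X_\varsigma)$ for some $\varsigma\in(0,1/2)$, where $X_\varsigma=(X,W_D^{1,q})_{\varsigma,\infty}$.
5. $J:L^2(0,T;W_D^{1,q})\times L^2(Q)\to\mathbb R$ is twice continuously Fréchet differentiable.

As in [3], we use the identity $[W^{-1,q},W_D^{1,q}]_{1/2}=L^q$ from [12, Thm. 3.5], also with $q'$ in place of $q$. In particular, $L^q\hookrightarrow X_\varsigma$.

Put $f'_\pm(z)=\pm f'(z;\pm1)$. Since these derivatives exist everywhere, the set $\mathcal N=\{f_+'\ne f_-'\}$ is at most countable.

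**Proposition 2.2** ([16]; see [3, Sec. 2 and Thm. 4.1]). *The solution operator $S:\mathcal U\to\mathbb W_0^r\hookrightarrow C(\bar Q)$ of the state equation is Lipschitz on bounded sets and directionally differentiable. The map $h\mapsto\eta=S'(u;h)$ is Lipschitz, and $\dot\eta+A\eta+f'(S(u);\eta)=Bh$.*

*If $B$ has dense range in $X$ and $\bar u$ is locally optimal with state $\bar y$, then there are $p\in\mathbb W_T^{r'}$ and a measurable function $\lambda$ such that*
$$-\dot p+A^*p+\lambda=\partial_yJ(\bar y,\bar u),\qquad B^*p+\partial_uJ(\bar y,\bar u)=0,\tag{2.1a}$$
$$f'_+(\bar y)\,p\le\lambda\le f'_-(\bar y)\,p\quad\text{a.e. in }Q.\tag{2.1b}$$

From now on, $(\bar u,\bar y,p,\lambda)$ is a fixed solution of (2.1) with $\bar y=S(\bar u)$, and $\hat J(u)=J(S(u),u)$. We say that *quadratic growth* holds if, for some $\alpha>0$,
$$\hat J(u)\ge\hat J(\bar u)+\alpha\|u-\bar u\|^2\quad\text{for all }u\text{ in a }\mathcal U\text{-neighborhood of }\bar u.\tag{2.2}$$

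Let $L$ be a Lipschitz constant of $f$ on $\{|z|\le\|\bar y\|_\infty+1\}$. Then $f'(\bar y;\cdot)$ is $L$-Lipschitz and $|\lambda|\le L|p|$. Local Lipschitz continuity also gives
$$\frac{f(z+\sigma_k\xi_k)-f(z)}{\sigma_k}\to f'(z;\xi)\qquad\text{if }\sigma_k\searrow0,\ \xi_k\to\xi.\tag{2.3}$$
Finally, $p\in C([0,T];W^{-1,q'})\cap L^{r'}(0,T;W_D^{1,q'})$. Interpolation yields $p\in L^{2r'}(0,T;L^{q'})$, and hence
$$p,\lambda\in L^2(0,T;L^{q'}).\tag{2.4}$$

## 3. Difference quotients and a transport identity

We work in the space
$$\mathcal Y=L^2(0,T;W_D^{1,q})\cap C([0,T];L^q).$$
Since $q>n$, it embeds into $L^2(0,T;C(\bar\Omega))$. The inequality $\|\zeta\|_{L^{q+2}}^{q+2}\le\|\zeta\|_{L^\infty}^2\|\zeta\|_{L^q}^q$ then gives $\mathcal Y\hookrightarrow L^{q+2}(Q)$. Let
$$Eg(t)=\int_0^te^{-(t-\tau)A}g(\tau)\,d\tau .$$
By Lemma A.1, $E:L^2(0,T;X_\varsigma)\to\mathcal Y$ is compact.

We fix one of two meanings of $D$. The choice $D=\nabla$ is always allowed. The choice $D=(\partial_t,\nabla)$ is allowed if
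$$B\in\mathcal L(L^2,L^2)\quad\text{and}\quad\|\partial_tEg\|\le C\|g\|\quad\forall g\in L^2(Q).\tag{3.1}$$
The estimate in (3.1) holds for symmetric uniformly elliptic operators in divergence form with bounded coefficients. With either choice, $DS(u)\in L^2(Q)$ for all $u\in\mathcal U$.

**Lemma 3.1.** *Let $g\in L^2(Q)$, and let $\zeta\in C([0,T];L^q)$ satisfy $\zeta=E(Bg-\omega)$ with $|\omega|\le L|\zeta|$. Then*
$$\|\zeta\|_{\mathcal Y}+\|D\zeta\|\le C\|g\|,\qquad\|\zeta\|_{L^2(0,T;L^q)}\le C\|g\|_{L^1(0,T;L^2)}.\tag{3.2}$$

*Proof.* Put $\phi(t)=e^{-\beta t}\|\zeta(t)\|_{L^q}$. By (A.1),
$$\phi\le k_\beta*\|g(\cdot)\|_{L^2}+k_\beta*\phi,\qquad k_\beta(t)=Ce^{-\beta t}t^{\varsigma-1/2}.$$
We have $k_\beta\in L^2(0,T)$, and $\|k_\beta\|_{L^1}\le1/2$ for large $\beta$. Young's inequality gives $\|\phi\|_{L^\infty}\le C\|g\|$ and $\|\phi\|_{L^2}\le C\|g\|_{L^1(0,T;L^2)}$.

Thus the norm of $Bg-\omega$ in $L^2(0,T;X_\varsigma)$ is at most $C\|g\|$. Lemma A.1 and, where applicable, (3.1) give the remaining bounds. □

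For $h\in L^2(Q)$, the same weighted estimate shows that $\eta\mapsto E(Bh-f'(\bar y;\eta))$ is a contraction on $C([0,T];L^q)$. We denote its fixed point by $\eta_h$. It equals $S'(\bar u;h)$ for $h\in\mathcal U$, and $\eta_h-\eta_{\tilde h}$ satisfies (3.2) with $g=h-\tilde h$.

A *test sequence for* $h\in L^2(Q)$ consists of numbers $\sigma_k>0$ and controls $h_k\in\mathcal U$ such that
$$\sigma_k\to0,\qquad\sigma_kh_k\to0\ \text{in }\mathcal U,\qquad h_k\rightharpoonup h\ \text{in }L^2(Q).$$
With it we associate
$$\eta_k=\frac{S(\bar u+\sigma_kh_k)-\bar y}{\sigma_k},\qquad\omega_k=\frac{f(\bar y+\sigma_k\eta_k)-f(\bar y)}{\sigma_k}.$$

**Lemma 3.2.** *Along every test sequence for $h$, we have $\sigma_k\eta_k\to0$ in $C(\bar Q)$ and*
$$\eta_k\to\eta_h\ \text{in }\mathcal Y,\qquad D\eta_k\rightharpoonup D\eta_h\ \text{in }L^2(Q),\qquad\omega_k\to f'(\bar y;\eta_h)\ \text{in }L^{q+2}(Q).$$
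*Moreover, $h_k\rightharpoonup h$ in $L^2(Q)$ implies $\eta_{h_k}\to\eta_h$ in $\mathcal Y$.*

*Proof.* The uniform convergence follows from Proposition 2.2. Hence $|\omega_k|\le L|\eta_k|$ for large $k$, and $\eta_k=E(Bh_k-\omega_k)$. By Lemma 3.1, $D\eta_k$ is bounded in $L^2(Q)$ and $Bh_k-\omega_k$ is bounded in $L^2(0,T;X_\varsigma)$.

Since $E$ is compact, every subsequence has a further subsequence with $\eta_k\to\eta$ in $\mathcal Y$ and almost everywhere. By (2.3) and dominated convergence, $\omega_k\to f'(\bar y;\eta)$ in $L^{q+2}(Q)$. Therefore $\eta=E(Bh-f'(\bar y;\eta))$, that is, $\eta=\eta_h$. This proves the convergences for the whole sequence.

The last assertion follows in the same way, with $f'(\bar y;\eta_{h_k})$ in place of $\omega_k$. □

**Definition 3.3.** A finite Borel measure $m\ge0$ on $\bar Q$ is *form-bounded* if
$$\int_{\bar Q}\zeta^2\,dm\le C\|\zeta\|_{\mathcal Y}^2\quad\forall\zeta\in\mathcal Y\cap C(\bar Q).$$
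A function $0\le b\in L^1(Q)$ is form-bounded if the measure $b\,d(t,x)$ is.

A field $V\in L^{2+4/q}(Q)$, with as many components as $D$, is a *transport field* if there is a signed measure $m$ on $\bar Q$, with $|m|$ form-bounded, such that
$$\int_QV\cdot D\varphi=-\int_{\bar Q}\varphi\,dm\tag{3.3}$$
for all $\varphi\in C(\bar Q)$ with $D\varphi\in L^2(Q)$ and $\varphi(0,\cdot)=0$.

Thus $m$ is the divergence of $V$, including its normal trace on the boundary. By Hölder's inequality and (2.4), the following are form-bounded: the function $|p|$, nonnegative functions in $L^{1+2/q}(Q)$, and Lebesgue measure on a slice $\{t_0\}\times\Omega$.

Each $\eta_h$ is a $\mathcal Y$-limit of continuous functions, because $\mathcal U$ is dense in $L^2(Q)$. It therefore has a well-defined trace in $L^2(|m|)$. For $\eta=\eta_h$ we set
$$\mathcal T(\eta)=\int_{\bar Q}f'(\bar y;\eta)\,\eta\,dm+2\int_Qf'(\bar y;\eta)\,V\cdot D\eta.\tag{3.4}$$
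The last integral is finite, since $\frac1{q+2}+\frac q{2q+4}+\frac12=1$. By (3.2), the map $h\mapsto\mathcal T(\eta_h)$ is continuous on $L^2(Q)$.

The following proposition is the key step. Define
$$R(z,\xi)=f(z+\xi)-f(z)-f'(z;\xi),\qquad G(z,\xi)=\int_0^\xi\big(f(z+\tau)-f(z)\big)\,d\tau.$$

**Proposition 3.4.** *Let $V$ be a transport field. If $w\in C(\bar Q)$, $Dw\in L^2(Q)$ and $w(0,\cdot)=0$, then*
$$-\int_Q(V\cdot D\bar y)\,R(\bar y,w)=\int_{\bar Q}G(\bar y,w)\,dm+\int_Q\big(f(\bar y+w)-f(\bar y)\big)\,V\cdot Dw.\tag{3.5}$$
*Along every test sequence for $h$,*
$$-\frac2{\sigma_k^2}\int_Q(V\cdot D\bar y)\,R(\bar y,\sigma_k\eta_k)\to\mathcal T(\eta_h).\tag{3.6}$$

*Proof.* Let $F$ be a primitive of $f$. Then $G(\bar y,w)=F(\bar y+w)-F(\bar y)-f(\bar y)w$.

We have $D\bar y=0$ a.e. on $\{\bar y\in\mathcal N\}$. The chain rule for Lipschitz functions therefore gives $w\,D[f(\bar y)]=f'(\bar y;w)\,D\bar y$ a.e. Consequently,
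$$D[G(\bar y,w)]=R(\bar y,w)\,D\bar y+\big(f(\bar y+w)-f(\bar y)\big)Dw\in L^2(Q).$$
The function $G(\bar y,w)$ is continuous and vanishes at $t=0$. Inserting it into (3.3) proves (3.5).

Now take $w=\sigma_k\eta_k$. The left side of (3.6) becomes
$$\int_{\bar Q}2\sigma_k^{-2}G(\bar y,\sigma_k\eta_k)\,dm+2\int_Q\omega_k\,V\cdot D\eta_k.$$
By Lemma 3.2, $\omega_kV\to f'(\bar y;\eta_h)V$ strongly and $D\eta_k\rightharpoonup D\eta_h$ weakly in $L^2(Q)$. So the second integral converges to the second term of (3.4).

For the first integral, note that $\eta_k\to\eta_h$ in $L^2(|m|)$ and that the integrand is bounded by $L\eta_k^2$. Along any subsequence on which $\eta_k$ converges $|m|$-a.e., (2.3) gives
$$2\sigma_k^{-2}G(\bar y,\sigma_k\eta_k)=2\eta_k\int_0^1\frac{f(\bar y+s\sigma_k\eta_k)-f(\bar y)}{\sigma_k}\,ds\to\eta_h\,f'(\bar y;\eta_h).$$
Dominated convergence completes the proof. □

## 4. Second-order optimality conditions

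Fix a transport field $V$; the choice $V=0$ is allowed. Define the *residual*
$$\pi=p-V\cdot D\bar y\in L^1(Q).$$
All derivatives of $J$ below are taken at $(\bar y,\bar u)$.

Suppose that $w\in\mathbb W_0^r$ solves $\dot w+Aw=Bv-\omega$ with $v\in\mathcal U$ and $\omega\in L^\infty(Q)$. Testing (2.1a) with $(w,v)$ and integrating by parts in time [2, Prop. 5.1] gives
$$J'(w,v)=\int_Q(\lambda w-p\,\omega).\tag{4.1}$$
Set
$$\Lambda(\zeta)=\int_Q\big(\lambda\zeta-p\,f'(\bar y;\zeta)\big).$$
The integrand is nonnegative by (2.1b), and $\Lambda$ is Lipschitz on $L^2(0,T;L^q)$ by (2.4). From (4.1) and density, $J'(\eta_h,h)=\Lambda(\eta_h)$ for all $h\in L^2(Q)$. The critical cone is
$$\mathcal C=\{h\in L^2(Q):J'(\eta_h,h)=0\}=\{h\in L^2(Q):\Lambda(\eta_h)=0\}.$$

**Lemma 4.1.** *Along every test sequence for $h$,*
$$\begin{aligned}\frac{2}{\sigma_k^2}\big(\hat J(\bar u+\sigma_kh_k)-\hat J(\bar u)\big)={}&\frac2{\sigma_k}\Lambda(\eta_k)+J''(\eta_h,h)^2+\partial_u^2J\,(h_k-h)^2\\&+\mathcal T(\eta_h)+\int_QI_k+o(1),\end{aligned}\tag{4.2}$$
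*where $I_k=-2\sigma_k^{-2}\pi R(\bar y,\sigma_k\eta_k)$.*

*Proof.* By Taylor's formula, the left side equals $2\sigma_k^{-1}J'(\eta_k,h_k)+J''(\eta_k,h_k)^2+o(1)$. By (4.1),
$$J'(\eta_k,h_k)=\Lambda(\eta_k)-\sigma_k^{-1}\int_Qp\,R(\bar y,\sigma_k\eta_k).$$
Insert $p=V\cdot D\bar y+\pi$ and apply (3.6). Finally, $\eta_k\to\eta_h$ in $L^2(0,T;W_D^{1,q})$ and $h_k\rightharpoonup h$, so
$$J''(\eta_k,h_k)^2=J''(\eta_h,h)^2+\partial_u^2J\,(h_k-h)^2+o(1).\qquad\square$$

The residual enters our conditions through the pointwise coefficients
$$\kappa_\pm=\liminf_{\tau\searrow0}\frac{-2\pi R(\bar y,\pm\tau)}{\tau^2}.\tag{4.3}$$
They equal $-\pi f''(\bar y)$ wherever $f$ is twice differentiable at $\bar y$, and they vanish where $\pi=0$. Our second-order form is
$$\mathcal Q(h)=J''(\eta_h,h)^2+\mathcal T(\eta_h)+\int_Q\big(\kappa_+(\eta_h^+)^2+\kappa_-(\eta_h^-)^2\big).\tag{4.4}$$

**Assumption 4.2** (one-sided bound). There are $\varepsilon>0$ and a form-bounded function $b$ such that, a.e. in $Q$,
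$$\pi R(\bar y,\xi)\le b\,\xi^2\quad\text{for all }|\xi|\le\varepsilon.$$

Under this assumption, $\kappa_\pm\ge-2b$, and $\mathcal Q$ takes values in $(-\infty,\infty]$.

**Definition 4.3.** The *two-sided bound holds on* a measurable set $M\subset Q$ if there are $\varepsilon>0$ and a form-bounded function $b$ such that, a.e. in $M$, the lower limits in (4.3) are limits and
$$|\pi R(\bar y,\xi)|\le b\,\xi^2\quad\text{for all }|\xi|\le\varepsilon.$$

If $\pi=0$, the two-sided bound holds on $Q$ for every $f$ in Assumption 2.1.

**Assumption 4.4** (Legendre condition). There is $\nu_0>0$ such that
$$\liminf_k\partial_u^2J\,(v_k)^2\ge\nu_0\liminf_k\|v_k\|^2\quad\text{whenever }v_k\rightharpoonup0\text{ in }L^2(Q).$$

**Theorem 4.5** (sufficient condition). *Let Assumptions 4.2 and 4.4 hold. If $\mathcal Q(h)>0$ for all $h\in\mathcal C\setminus\{0\}$, then quadratic growth holds.*

*Proof.* Suppose not. Then there are $u_k\to\bar u$ in $\mathcal U$ with
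$$\hat J(u_k)<\hat J(\bar u)+\sigma_k^2/k,\qquad\sigma_k=\|u_k-\bar u\|>0.$$
Put $h_k=(u_k-\bar u)/\sigma_k$. After passing to a subsequence, $(\sigma_k,h_k)$ is a test sequence for some $h$ with $\|h\|\le1$, and $\eta_k\to\eta_h$ a.e.

For large $k$ we have $I_k\ge-2b\eta_k^2$, and $b\eta_k^2\to b\eta_h^2$ in $L^1(Q)$. The left side of (4.2) is less than $2/k$, and every term on its right side is bounded below. Hence $0\le\Lambda(\eta_k)\le C\sigma_k$, which shows $h\in\mathcal C$.

Where $\pm\eta_h>0$, we apply (4.3) with $\tau=\sigma_k|\eta_k|$ and get $\liminf I_k\ge\kappa_\pm\eta_h^2$. Where $\eta_h=0$, the lower bound on $I_k$ gives $\liminf I_k\ge0$. Fatou's lemma, applied to $I_k+2b\eta_k^2$, yields
$$\liminf_k\int_QI_k\ge\int_Q\big(\kappa_+(\eta_h^+)^2+\kappa_-(\eta_h^-)^2\big).$$
Since $\|h_k-h\|^2\to1-\|h\|^2$, (4.2) and Assumption 4.4 imply
$$0\ge\mathcal Q(h)+\nu_0\big(1-\|h\|^2\big).$$
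Thus $\mathcal Q(h)\le0$, and so $h=0$. The inequality now reads $0\ge\nu_0$, a contradiction. □

**Corollary 4.6.** *Theorems 4.13 and 4.16 of [3] follow from Theorem 4.5 with $V=0$.*

*Proof.* Both theorems assume that there are radii $\delta_z<\varrho_z$, $z\in\mathcal N$, with $\inf\delta_z>0$ and $\inf(\varrho_z-\delta_z)>0$, such that:

- $f$ is convex (resp. concave) on $(z-\varrho_z,z+\varrho_z)$;
- $p\le0$ (resp. $p\ge0$) a.e. where $0<|\bar y-z|<\delta_z$;
- $f$ is $C^2$ on $\{v:|v-z|\ge\delta_z/2\ \forall z\in\mathcal N\}$.

By (2.1b), $p$ has the same sign a.e. where $\bar y=z$. Let $Q_{\mathfrak s}=\{|\bar y-z|\ge\delta_z\ \forall z\in\mathcal N\}$. For uniformly small $\xi$, convexity or concavity gives $pR(\bar y,\xi)\le0$ outside $Q_{\mathfrak s}$. Taylor's formula gives $|R(\bar y,\xi)|\le C\xi^2$ on $Q_{\mathfrak s}$. So Assumption 4.2 holds with $b=C|p|$, and
$$\mathcal Q(h)\ge\mathcal Q_0(h):=J''(\eta_h,h)^2-\int_{Q_{\mathfrak s}}p\,f''(\bar y)\,\eta_h^2.$$

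Theorem 4.13 of [3] assumes that $J=g(y)+j(u)$ with $j''(\bar u)$ coercive, and that $\mathcal Q_0>0$ on $\mathcal C\setminus\{0\}$. Theorem 4.5 then applies directly.

Theorem 4.16 of [3] assumes $\mathcal Q_0(h)\ge c\|h\|^2$ on $\mathcal U$ with $c>0$, and this extends to $L^2(Q)$ by density. If $v_k\rightharpoonup0$, then $\mathcal Q_0(v_k)=\partial_u^2J(v_k)^2+o(1)$ by Lemma 3.2. Hence Assumption 4.4 holds in this case too. □

We turn to necessity. We write $Bu=u$ if $B$ is the natural embedding.

**Theorem 4.7** (necessary condition). *Suppose that (2.2) holds with some $\alpha\ge0$, and let $h\in\mathcal C$. Then $\mathcal Q(h)\ge2\alpha\|h\|^2$ in each of the following cases:*

1. *The two-sided bound holds on $Q$, and either $Bu=u$ or $|\{\bar y\in\mathcal N\}|=0$.*
2. *$Bu=u$, $h\in\mathcal U$, and the two-sided bound holds on $\{\eta_h\ne0\}$.*

*Proof.* Let $\sigma_k\searrow0$. We construct a test sequence with
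$$h_k\to h\ \text{strongly in }L^2(Q),\qquad\Lambda(\eta_k)=o(\sigma_k).\tag{4.5}$$

In case 2, put $g_k=h$. In case 1, put $g_k(t)=h(t)$ if $\|h(t)\|_{L^2}\le1/\sigma_k$, and $g_k(t)=0$ otherwise. Then $g_k\to h$ in $L^2(Q)$, and
$$\|\sigma_kg_k\|_{\mathcal U}^r\le\sigma_k^2\|h\|^2,\qquad\|h-g_k\|_{L^1(0,T;L^2)}\le\sigma_k\|h-g_k\|^2.$$
In both cases, therefore, $\sigma_kg_k\to0$ in $\mathcal U$ and $\|h-g_k\|_{L^1(0,T;L^2)}=o(\sigma_k)$.

If $|\{\bar y\in\mathcal N\}|=0$ in case 1, then $\Lambda\equiv0$, and we take $h_k=g_k$.

Otherwise $Bu=u$. We set $\zeta_k=\eta_{g_k}$ and
$$h_k=g_k+\sigma_k^{-1}R(\bar y,\sigma_k\zeta_k).$$
By Proposition 2.2, $\sigma_k\zeta_k\to0$ uniformly. Hence $|R(\bar y,\sigma_k\zeta_k)|\le2L\sigma_k|\zeta_k|$ for large $k$, and $\sigma_kh_k\to0$ in $\mathcal U$. Since $\zeta_k\to\eta_h$ in $L^2(Q)$, (2.3) and dominated convergence give $h_k\to h$ in $L^2(Q)$.

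Substitution into the state equation shows that $S(\bar u+\sigma_kh_k)=\bar y+\sigma_k\zeta_k$. Thus $\eta_k=\zeta_k$. Since $\Lambda(\eta_h)=0$, (3.2) yields
$$0\le\Lambda(\eta_k)\le C\|\eta_{g_k}-\eta_h\|_{L^2(0,T;L^q)}=o(\sigma_k).$$
This proves (4.5).

In case 2 we have $\eta_k=\eta_h$, so $I_k$ vanishes where $\eta_h=0$. In both cases, $|I_k|\le2b\eta_k^2$ for large $k$. Along a subsequence, $I_k\to\kappa_+(\eta_h^+)^2+\kappa_-(\eta_h^-)^2$ a.e. By dominated convergence and (4.5), the right side of (4.2) tends to $\mathcal Q(h)$. Its left side is at least $2\alpha\|h_k\|^2$. □

Combining Theorems 4.5 and 4.7 gives the following characterization.

**Theorem 4.8** (no-gap conditions). *Let the two-sided bound hold on $Q$, and let either $Bu=u$ or $|\{\bar y\in\mathcal N\}|=0$. If $\bar u$ is locally optimal, then $\mathcal Q\ge0$ on $\mathcal C$. If Assumption 4.4 holds as well, the following are equivalent:*

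1. *Quadratic growth holds.*
2. *$\mathcal Q(h)>0$ for all $h\in\mathcal C\setminus\{0\}$.*
3. *There is $c>0$ with $\mathcal Q(h)\ge c\|h\|^2$ for all $h\in\mathcal C$.*

**Remark 4.9.** (i) For $f\in C^2$ and $V=0$, $\mathcal Q$ is the classical Hessian of the Lagrangian.

(ii) Under the hypotheses of Theorem 4.8, $\mathcal Q(h)$ is a limit of difference quotients of $\hat J$ along a sequence that does not involve $V$. Its values on $\mathcal C$ are therefore the same for all fields satisfying the two-sided bound on $Q$.

(iii) Under Assumption 4.2 alone, we do not claim that positivity of $\mathcal Q$ is necessary for quadratic growth.

## 5. Second-order conditions for a concrete setting

We now construct transport fields for the problem
$$\min_{u\in\mathcal U}\ \tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{s.t.}\quad\dot y-\Delta y+f(y)=u,\quad y|_{\partial\Omega}=0,\quad y(0)=0.\tag{P$_{\rm ex}$}$$
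Here $\Omega$ is smooth, $\nu>0$, $y_d\in L^\infty(Q)$, $f(0)=0$ and $q<2n/(n-2)$. Assumptions 2.1 and 4.4 and condition (3.1) hold. We take $D=(\partial_t,\nabla)$ and set
$$W_\vartheta=W^{1,\vartheta}(0,T;L^\vartheta)\cap L^\vartheta(0,T;W^{2,\vartheta}\cap W_0^{1,\vartheta}).$$

**Lemma 5.1.** *For every $\vartheta\in(1,\infty)$, we have $p\in W_\vartheta$ and $\bar y\in W^{2,\vartheta}(Q)$. In particular, $p\in C(\bar Q)$ and $\bar y\in C^1(\bar Q)$.*

*Proof.* We use maximal $L^\vartheta$-regularity of the heat equation [14, Ch. IV]. Since $|\lambda|\le L|p|$ and $\bar y-y_d$ is bounded, a finite bootstrap starting from (2.4) gives $p\in W_\vartheta$. As $\bar u=-p/\nu$, also $\bar y\in W_\vartheta$.

Hence $g=\bar u-f(\bar y)$ belongs to $W^{1,\vartheta}(0,T;L^\vartheta)$. Its initial value $g(0)=-p(0)/\nu$ is the trace of a function in $W_\vartheta$. The derivative $\partial_t\bar y$ solves the heat equation with right-hand side $\partial_tg$ and initial value $g(0)$. Thus $\partial_t\bar y\in W_\vartheta$. □

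Let $\Sigma\subset\mathbb R$ be a closed set outside of which $f$ is $C^2$. The choice $\Sigma=\mathbb R$ is allowed. Put
$$Z=\{(t,x)\in\bar Q:\bar y(t,x)\in\Sigma\}.$$
An isolated point $z$ of $\Sigma$ is a *simple kink* if $f$ is $C^2$ up to $z$ from both sides. In that case we write $[f']_z=f'_+(z)-f'_-(z)$.

**Definition 5.2.** A point of $Z$ is *tame* if, on some neighborhood of it in $Q$,
$$\Theta:=\frac1{|D\bar y|}+\frac{|p|}{|D\bar y|^2}\in L^\rho\quad\text{for some }\rho>2-\frac2n.\tag{5.1}$$
It is *safe* if the value $z$ of $\bar y$ at this point is a simple kink and $[f']_z\,p\le0$ near the point.

Condition (5.1) holds in each of the following situations, where $d$ denotes the distance to the critical set:

- $D\bar y\ne0$ at the point.
- The point is an isolated critical point with $|D\bar y|\ge c\,d$. Then $\Theta\le Cd^{-2}$, and every $\rho<(n+1)/2$ works.
- The critical set is locally a smooth manifold of codimension two, with $|D\bar y|\ge c\,d$ and $|p|\le Cd$. Then every $\rho<2$ works. This situation is relevant at the edge $\{0\}\times\partial\Omega$.

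Let $K\subset Z$ be a compact set of tame points. Choose a smooth cut-off function $0\le\chi\le1$ that equals $1$ near $K$ and is supported in an open set on which (5.1) holds with a single $\rho$. Define
$$V=\chi\,p\,\frac{D\bar y}{|D\bar y|^2},$$
with $V=0$ where $\chi=0$. If all points of $Z\setminus K$ are safe, the proof below shows that (4.4) becomes
$$\begin{aligned}\mathcal Q(h)={}&\|\eta\|^2+\nu\|h\|^2+\int_Qf'(\bar y;\eta)\big(\eta\operatorname{div}V+2V\cdot D\eta\big)\\&-\int_Q(1-\chi)\,p\,\big(f''_+(\bar y)(\eta^+)^2+f''_-(\bar y)(\eta^-)^2\big),\qquad\eta=\eta_h.\end{aligned}\tag{5.2}$$
Here $\operatorname{div}$ is the space-time divergence, and $f''_\pm$ are the one-sided second derivatives.

**Theorem 5.3.** *Let $K$ and $\chi$ be as above.*

*(a) Suppose that every point of $Z\setminus K$ is safe and that $\mathcal Q>0$ on $\mathcal C\setminus\{0\}$. Then there are $\alpha,\delta>0$ such that*
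$$\hat J(u)\ge\hat J(\bar u)+\alpha\|u-\bar u\|^2\quad\text{for all }u\in\mathcal U\text{ with }\|u-\bar u\|\le\delta.\tag{5.3}$$

*(b) Suppose that $Z$ is the disjoint union of $K$ and $\bar P$, where $P$ is a finite, possibly empty, union of strongly Lipschitz domains with pairwise disjoint closures contained in $Q$. Assume that $\bar y$ equals a simple kink on each of these domains and that both inequalities in (2.1b) are strict a.e. in $P$. Then*
$$\mathcal C=\{h\in L^2(Q):\eta_h=0\text{ a.e. in }P\}.$$
*Local optimality of $\bar u$ implies $\mathcal Q\ge0$ on $\mathcal C$. Moreover, each of quadratic growth and (5.3) is equivalent to $\mathcal Q>0$ on $\mathcal C\setminus\{0\}$.*

*Proof. Step 1: $V$ is a transport field.* Increasing $q$ changes neither the problem nor the admissibility of $r$. Since $\rho>2-2/n$, we may therefore assume $\rho>1+2/q$.

For $\epsilon>0$, let $V_\epsilon=\chi pD\bar y/(|D\bar y|^2+\epsilon)$. By Lemma 5.1, $V_\epsilon\in W^{1,\vartheta}(Q)$ for all $\vartheta<\infty$. Like $p$, it vanishes on the lateral boundary and at $t=T$. The Gauss–Green formula thus gives (3.3) for $V_\epsilon$, with $m=\operatorname{div}V_\epsilon\,d(t,x)$.

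On the support of $\chi$, we have $D\bar y\ne0$ a.e. and
$$|V_\epsilon|^2\le\|p\|_\infty\Theta,\qquad|DV_\epsilon|\le C\big(1+|Dp|+|D^2\bar y|\big)\Theta.$$
By Lemma 5.1 and $\rho>1+2/q$, both bounds belong to $L^{1+2/q}$. Dominated convergence gives $V_\epsilon\to V$ in $L^{2+4/q}(Q)$ and $DV_\epsilon\to DV$ in $L^{1+2/q}(Q)$. Hence $V$ is a transport field with $m=\operatorname{div}V\,d(t,x)$, and $\pi=(1-\chi)p$.

*Step 2: the residual.* Under the hypothesis of (a), every point of $\bar Q\cap\operatorname{supp}(1-\chi)$ lies outside $Z$ or is safe. Near a point outside $Z$, we have $|R(\bar y,\xi)|\le C\xi^2$ for small $\xi$.

Near a safe point, write $f=f_0+[f']_z(\cdot-z)^+$, where $f_0$ is $C^{1,1}$ near $z$. The remainder of the convex function $(\cdot-z)^+$ is nonnegative. Therefore $pR(\bar y,\xi)\le C|p|\xi^2$ for small $\xi$.

By compactness, Assumption 4.2 holds. The lower limits in (4.3) are limits, and $\kappa_\pm=-(1-\chi)pf''_\pm(\bar y)$ are bounded. This proves (5.2) and shows that $\mathcal Q$ is continuous on $L^2(Q)$. Theorem 4.5 now yields quadratic growth under the hypotheses of (a).

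*Step 3: quadratic growth implies (5.3).* We use a truncation argument of a kind familiar from the smooth theory; compare [6]. Since $f$ is monotone, the energy estimate gives
$$\|S(u_1)-S(u_2)\|_{C([0,T];L^2)}\le\|u_1-u_2\|_{L^1(0,T;L^2)}.$$
Let $v=u-\bar u$ with $\|v\|\le\delta\le1$. Set $v_1(t)=v(t)$ if $\|v(t)\|_{L^2}\le M$ and $v_1(t)=0$ otherwise, and put $v_2=v-v_1$. Then
$$\|v_1\|_{\mathcal U}^r\le M^{r-2}\delta^2,\qquad\|v_2\|_{L^1(0,T;L^2)}\le\|v_2\|^2/M.$$
Let $y_1=S(\bar u+v_1)$. Since $(v_1,v_2)=0$ and $\bar u$ is bounded,
$$\hat J(u)-\hat J(\bar u+v_1)\ge\big(y_1-y_d,S(u)-y_1\big)+\nu(\bar u,v_2)+\frac\nu2\|v_2\|^2\ge\Big(\frac\nu2-\frac CM\Big)\|v_2\|^2,$$
with $C$ independent of $M$ and $\delta$. Take $M=4C/\nu$, and then $\delta$ so small that (2.2) applies to $\bar u+v_1$. This gives (5.3) with the constant $\min(\alpha,\nu/4)$ and proves (a). Conversely, (5.3) implies quadratic growth because $\mathcal U\hookrightarrow L^2(Q)$.

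*Step 4: proof of (b).* On a component of $P$ where $\bar y=z$, the state equation gives $p=-\nu\bar u=-\nu f(z)$. Strictness in (2.1b) implies $[f']_z\,p<0$ there. Since $p$ is continuous and constant on this component, all points of $\bar P$ are safe. Thus (a) applies.

The set $K\cap\{\bar y\in\mathcal N\}$ is null, because $D\bar y$ vanishes a.e. on it while (5.1) holds. So the integrand of $\Lambda$ vanishes a.e. outside $P$. In $P$ it is positive a.e. where $\zeta\ne0$. This proves the formula for $\mathcal C$.

It remains to prove necessity. Assume (2.2) with $\alpha\ge0$, and let $h\in\mathcal C$ and $\eta=\eta_h\in W_2$. Choose $\theta\in C_c^\infty(Q)$ with $\theta=1$ near $\bar P$.

The function $\theta\eta$ vanishes a.e. in $P$, and $P$ has the segment property. A partition of unity, small translations and mollification therefore approximate $\theta\eta$ in $W_2$ by functions $\varphi_j\in C_c^\infty(Q\setminus\bar P)$, as in [1, Thm. 5.29]. Choose also $g_j\in C_c^\infty(Q)$ with $g_j\to\dot\eta-\Delta\eta$ in $L^2(Q)$, and set
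$$\zeta_j=\varphi_j+(1-\theta)Eg_j,\qquad h_j=\dot\zeta_j-\Delta\zeta_j+f'(\bar y;\zeta_j).$$
Then $\zeta_j\to\eta$ in $W_2$, $\eta_{h_j}=\zeta_j$, $h_j\in\mathcal U\cap\mathcal C$, and $h_j\to h$ in $L^2(Q)$.

Each $\zeta_j$ vanishes on an open neighborhood $O_j$ of $\bar P$. The compact set $(\bar Q\cap\operatorname{supp}(1-\chi))\setminus O_j$ is disjoint from $Z$. Hence the two-sided bound holds on $\{\zeta_j\ne0\}$. Case 2 of Theorem 4.7 gives $\mathcal Q(h_j)\ge2\alpha\|h_j\|^2$. By continuity, $\mathcal Q(h)\ge2\alpha\|h\|^2$. □

**Remark 5.4.** Suppose that $\Sigma$ consists of finitely many simple kinks and that $D\bar y\ne0$ on $Z$. Take $K=Z$ and choose $\chi$ supported where $D\bar y\neq0$. The third term of (5.2) is then $\int_Qf'(\bar y)\operatorname{div}(V\eta^2)$, and $V\eta^2$ vanishes on $\partial Q$. Applying the Gauss–Green formula on either side of the level surfaces gives
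$$\mathcal Q(h)=\|\eta\|^2+\nu\|h\|^2-\int_{Q\setminus Z}p\,f''(\bar y)\,\eta^2-\sum_{z\in\Sigma}[f']_z\int_{\{\bar y=z\}}\frac{p\,\eta^2}{|D\bar y|}\,d\mathcal H^n.$$
This special case is the space-time counterpart of the formula of Nhu and Sang [18].

We close with two examples. Let $\psi>0$ be the first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\mu$. In both examples, $\bar y=\phi(t)\psi(x)$ with $\phi\in C^2([0,T])$ and $\phi(0)=0$, and $\bar u$ is defined by the state equation.

**Example 5.5** (an exact threshold). Let $a\in C_c^\infty(0,T)$, $p=a\,\partial_t\bar y$ and $\lambda=f'_+(\bar y)p$. Since $p=0$ a.e. on $\{\bar y\in\mathcal N\}$, system (2.1) holds for
$$J(y,u)=(g,y)+\tfrac\nu2\|u-u_d\|^2,\qquad g=-\dot p-\Delta p+\lambda,\quad u_d=\bar u+p/\nu.$$
The field $V=(a,0)$ gives $\pi=0$, and $\mathcal C=L^2(Q)$. Thus Theorem 4.8 applies for every $f$ in Assumption 2.1.

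Now let $f=\max(0,\cdot)$. Assume that $\phi<0$ on $(0,t_0)$, $\phi>0$ on $(t_0,T]$ and $\phi'(t_0)>0$. Then
$$\mathcal Q(h)=\nu\|h\|^2+\int_{t_0}^T\frac d{dt}\big(a\|\eta_h\|_{L^2}^2\big)\,dt=\nu\|h\|^2-a(t_0)\|\eta_h(t_0)\|_{L^2}^2.$$
On $(0,t_0)$, $\eta_h$ solves the linear heat equation. Expansion in eigenfunctions gives
$$\max_{\|h\|=1}\|\eta_h(t_0)\|_{L^2}^2=\gamma:=\frac{1-e^{-2\mu t_0}}{2\mu}.$$
Quadratic growth therefore holds if and only if $\gamma a(t_0)<\nu$. If $\gamma a(t_0)>\nu$, then $\bar u$ is not locally optimal.

The sign condition of [3] fails whenever $a(t_0)>0$, while the form $\mathcal Q_0(h)=\nu\|h\|^2$ is always positive. So that condition is not necessary, and it cannot be dropped without adding a curvature term.

**Example 5.6** (highly degenerate states). Let $f=\max(0,\cdot)$ and $\phi(T)=\phi'(T)=0$, with no other restriction on $\phi$. Put
$$p=-\nu\bar u=-\nu(\phi'+\mu\phi+\phi^+)\psi,\qquad\lambda=\mathbb 1_{\{\phi>0\}}\,p.$$
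Since $p=0$ a.e. where $\phi=0$, this solves (2.1) for (P$_{\rm ex}$) with the bounded target $y_d=\bar y+\dot p+\Delta p-\lambda$.

The constant field $V=(-\nu,0)$ is a transport field, with $m=\nu\,\delta_T\otimes dx$. Its residual satisfies $|\pi|\le C|\bar y|$. Moreover, $R(0,\xi)=0$ and $0\le R(z,\xi)\le\xi^2/(4|z|)$ for $z\ne0$. Hence the two-sided bound holds on $Q$, with $\kappa_\pm=0$.

Write $\eta=\eta_h$ and $\omega=f'(\bar y;\eta)$. Then $\mathcal T(\eta)=\nu\|\eta(T)^+\|_{L^2}^2-2\nu(\omega,\dot\eta)$. At each time, $\omega$ equals $0$, $\eta$ or $\eta^+$, so $(\omega,-\Delta\eta)=\|\nabla\omega\|^2$. Substituting $h=\dot\eta-\Delta\eta+\omega$ gives
$$\mathcal Q(h)=\|\eta\|^2+\nu\Big(\|\dot\eta-\Delta\eta\|^2+2\|\nabla\omega\|^2+\|\omega\|^2+\|\eta(T)^+\|_{L^2}^2\Big),$$
which is positive for $h\neq0$. By Theorem 4.5 and Step 3 above, every such $\bar u$ satisfies (5.3).

The zero set of $\phi$ may be a Cantor set of positive measure. The sign condition of [3] fails if $\phi$ has a zero with $\phi'<0$. The measure bound used in [17, 18] fails whenever $\phi\not\equiv0$. Indeed, let $t_1$ be the left endpoint of a component of $\{\phi\ne0\}$. On that component, $0<|\bar y|\le C(t-t_1)\operatorname{dist}(x,\partial\Omega)$, and so $|\{0<|\bar y|<\varepsilon\}|\ge c\,\varepsilon|\log\varepsilon|$ for small $\varepsilon$.

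## Appendix A

**Lemma A.1.** *For $0<t\le T$,*
$$\|e^{-tA}\|_{\mathcal L(X_\varsigma,W_D^{1,q})}\le Ct^{\varsigma-1},\qquad\|e^{-tA}\|_{\mathcal L(X_\varsigma,L^q)}\le Ct^{\varsigma-1/2}.\tag{A.1}$$
*The operator $E:L^2(0,T;X_\varsigma)\to\mathcal Y$ is compact.*

*Proof.* Maximal regularity implies that the semigroup is analytic. The characterization of $X_\varsigma$ in [15, Sec. 2.2] gives
$$\|A^je^{-tA}x\|_X\le Ct^{\varsigma-j}\|x\|_{X_\varsigma},\qquad j=1,2.$$
The case $j=1$ is the first estimate. Interpolation yields $\|Ae^{-tA}x\|_{L^q}\le Ct^{\varsigma-3/2}\|x\|_{X_\varsigma}$. The second estimate follows from
$$e^{-tA}x=e^{-TA}x+\int_t^TAe^{-\tau A}x\,d\tau.$$

Since $W_D^{1,q}$ embeds compactly into $X$, the operator $e^{-tA}=e^{-tA/2}e^{-tA/2}$ is compact from $X$ to $W_D^{1,q}$. It is also norm continuous in $t>0$. By (A.1), the kernel $t\mapsto e^{-tA}$ therefore belongs to
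$$L^1\big(0,T;\mathcal K(X_\varsigma,W_D^{1,q})\big)\quad\text{and}\quad L^2\big(0,T;\mathcal K(X_\varsigma,L^q)\big),$$
where $\mathcal K$ denotes the compact operators.

In each of these spaces, the kernel is a limit of finite sums $\sum_i\phi_i(t)K_i$ with smooth $\phi_i$ and compact $K_i$. By the Arzelà–Ascoli theorem, convolution with such a sum is compact from $L^2(0,T;X_\varsigma)$ into the continuous functions with values in the respective target space. Young's inequality then shows that $E$ is a norm limit of compact operators, both into $L^2(0,T;W_D^{1,q})$ and into $C([0,T];L^q)$. □
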